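\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\flt}{\texttt{FLT}_{\alpha}}

\title{MoFO under Gradient Noise: Sharp Convergence Exponents\\ for the Momentum-Filtered Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning can make a large language model lose abilities that it gained in pre-training. The Momentum-Filtered Optimizer (MoFO) of Chen et al.\ limits this loss by applying Adam's update only to the coordinates of largest momentum. Its convergence theorem gives the rate $\mathcal O(\log T/\sqrt T)$ for exact gradients, while the method is run on mini-batches. We prove a bound for the unmodified algorithm under noise of bounded variance, which contains that theorem as its noiseless case. We also determine the best exponent that tuning can achieve. It depends on the stabilizer added to Adam's denominator. The gradient norm decays as $T^{-1/7}$ with no stabilizer, as in the original algorithm, as $T^{-1/6}$ with a negligible one, and as $T^{-1/4}$ with one at the scale of the noise. Lower bounds match the first rate up to a factor $(\log T)^{1/14}$ and the other two up to constants.
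\end{abstract}

\section{Introduction}

Large language models are usually adapted to a task by fine-tuning a pre-trained checkpoint with Adam \citep{kingma}, and part of their general ability can be lost along the way. \citet{mofo} proposed the Momentum-Filtered Optimizer (MoFO) as a remedy that needs no pre-training data. In each parameter block, MoFO moves the fraction $\alpha$ of coordinates with the largest momentum and leaves the rest in place.

Theorem 1 of \citet{mofo} shows that this filter is compatible with convergence. For a smooth loss that is bounded below, with $0<\beta_1<\sqrt{\beta_2}<1$ and step sizes $\eta/\sqrt t$, the smallest gradient norm in $T$ steps is $\mathcal O(\log T/\sqrt T)$. The theorem assumes full-batch gradients. To our knowledge it is still the best guarantee for MoFO. The closest stochastic result, due to \citet{mgup}, requires every coordinate to take a nonzero step. This leaves a basic question: \textit{does MoFO converge with noisy gradients, and how fast can it be made to converge?}

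The answer depends on the stabilizer $\lambda\ge0$ in the denominator $\sqrt{\hat v_t}+\lambda$. Our contributions are the following (see Table~\ref{tab:rates}).
\begin{itemize}
\item We bound the gradient norm under bounded variance, for all $\beta_1<\sqrt{\beta_2}$, all $\lambda\ge 0$ and general non-increasing step sizes (Theorem~\ref{thm:main}). Gradients need not be bounded. The theorem of \citet{mofo} is a special case.
\item We show that a stabilizer at the noise scale gives the minimax rate $T^{-1/4}$, with no dependence on the dimension (Theorem~\ref{thm:opt}).
\item We show that the exponents $1/7$ and $1/6$ for zero and negligible stabilizers cannot be improved by tuning, and that a fixed $\beta_1$ then allows no polynomial rate (Theorem~\ref{thm:lower}). For $\alpha\le1/2$, four coordinates and i.i.d.\ additive noise suffice.
\end{itemize}

\begin{table}[h]
\centering
\caption{Rates for the gradient norm at fixed dimension and $\alpha\in(0,1)$. Here $\sigma$ is the noise level. Previously, only the upper bound in the first row was known for MoFO. The last lower bound is that of \citet{arjevani}, for all algorithms in unrestricted dimension.}
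\label{tab:rates}
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
No noise, $\lambda=0$, $\eta_t=\eta/\sqrt t$ & $\log T/\sqrt T$ & $\log T/\sqrt T$\\
No noise, $\lambda=0$, tuned & $T^{-1/2}$ & $T^{-1/2}$\\
Noise, $\lambda=0$, tuned & $T^{-1/7}$ & $T^{-1/7}(\log T)^{-1/14}$\\
Noise, $\sigma e^{-T^{1/4}}\le\lambda\le\sigma/\sqrt T$, tuned & $T^{-1/6}$ & $T^{-1/6}$\\
Noise, $\lambda=\sigma$, tuned & $T^{-1/4}$ & $T^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Momentum Filtered Optimizer (MoFO) with Stochastic Gradients}

\subsection{Motivation}

The full-batch proof rests on the estimate $\|\hat m_t-\nabla\cL(\theta_{t-1})\|=\mathcal O(t^{-1/2})$, which noise destroys. Stochastic analyses of dense Adam use a different fact: every gradient stored in the momentum is eventually applied, with a slowly changing coefficient. This fails for MoFO, because a coordinate can be switched on or off at any step.

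The failure is more than a gap in the proofs. One coordinate can act as a gate for another and let it move only while its momentum points uphill. Two of our hard instances are built on this effect.

\subsection{Formulation of MoFO}

The $d$ coordinates are partitioned into blocks. In a block of size $d_k$, the vector $\flt(x)\in\{0,1\}^d$ marks the $\lceil\alpha d_k\rceil$ entries of $x$ of largest magnitude, with ties broken by index. Starting from a fixed $\theta_0$ and $m_0=v_0=0$, MoFO receives a stochastic gradient $g_t$ at $\theta_{t-1}$ and computes, coordinatewise,
\begin{gather*}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\\
u_t=\frac{\hat m_t\odot\flt(m_t)}{\sqrt{\hat v_t}+\lambda},\qquad \theta_t=\theta_{t-1}-\eta_tu_t,
\end{gather*}
with $0/0=0$. Algorithm 1 of \citet{mofo} is the case $\lambda=0$. We call the hyperparameters \emph{admissible} if $0\le\beta_1<\sqrt{\beta_2}<1$ and the step sizes $\eta_1\ge\dots\ge\eta_T>0$ are deterministic. They may depend on $T$. We write
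\[
b_1=1-\beta_1,\qquad b_2=1-\beta_2,\qquad \kappa=\frac{b_1}{1-\beta_1/\sqrt{\beta_2}},\qquad \nabla_t=\nabla\cL(\theta_{t-1}).
\]
We always have $\kappa\ge1$, and $\kappa\le2$ in the usual case $\beta_1\le\beta_2$. For $j\in\{1,2\}$ let $\|x\|_{j,\alpha}=\|x\odot\flt(x)\|_j$. The case $j=1$ is the norm used by \citet{mofo}. It dominates $\alpha\|x\|_p$ for every $p\in[1,\infty]$.

\section{Theoretical Analysis}

\subsection{Convergence Result}

Let $\E_{t-1}$ denote expectation conditional on the history before $g_t$ is drawn.

\begin{asmp}\label{as:smooth}
The gradient $\nabla\cL$ is $L$-Lipschitz, and $\cL(\theta_0)-\inf\cL\le\Delta$, where $L,\Delta>0$.
\end{asmp}

\begin{asmp}\label{as:noise}
We have $g_t=\nabla_t+\xi_t$, where $\E_{t-1}\xi_t=0$, $\E_{t-1}\xi_{i,t}^2\le\sigma_i^2$ for each coordinate $i$, and $\sum_i\sigma_i\le\sigma$.
\end{asmp}

Let $H=\sum_{t\le T}\eta_t$, and set
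\[
(\Gamma,\rho)=\begin{cases}\big(\sqrt{2b_1/b_2},\ L\eta_T/d\big)&\text{if }\lambda=0,\\ \big(1,\ \min\{\lambda,L\eta_T/d\}\big)&\text{if }\lambda>0.\end{cases}
\]
Our bound contains one logarithmic quantity, $\ell=\log\big(eT(1+G^2/\rho^2)\big)$, where $G=\sigma+\sqrt{2L\Delta}+LH\sqrt{2\kappa d/b_2}$.

\begin{thm}[Convergence of stochastic MoFO]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Take any partition, any $\alpha\in(0,1]$, any $\lambda\ge0$, and admissible hyperparameters with $H\ge\eta_1\ell/b_2$. Put $Q=\sum_{t\le T}\eta_t^2+\eta_1^2\ell/b_2$ and
\[
R=\frac{\Delta+dL\Gamma(\Gamma+1/b_1)Q+\sigma\Gamma\sqrt Q}{H}+\sigma\big(b_1+\sqrt{b_2}\big),\qquad
K=\sigma+d\lambda+\frac{dL\Gamma Q}{b_2H}.
\]
Then, with a constant $C_\kappa$ that depends only on an upper bound for $\kappa$,
\[
X_T:=\frac1H\sum_{t=1}^T\eta_t\,\E\|\nabla\cL(\theta_{t-1})\|_{1,\alpha}\ \le\ C_\kappa\big(R+\sqrt{RK}\big).
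\]
In particular, $\E\min_{t<T}\|\nabla\cL(\theta_t)\|_p\le C_\kappa(R+\sqrt{RK})/\alpha$ for every $p\in[1,\infty]$.
\end{thm}

\begin{cor}\label{cor:rates}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, the following hold for all large $T$, with an absolute constant $C$.
\begin{enumerate}[(a)]
\item Let $\sigma=\lambda=0$ and fix $\beta_1<\sqrt{\beta_2}<1$. Then $X_T=\mathcal O(\log T/\sqrt T)$ for $\eta_t=\eta/\sqrt t$, and $X_T=\mathcal O(1/\sqrt T)$ for $\eta_t=\eta/\sqrt T$.
\item Let $\sigma>0$ and $\lambda=0$. Take $b_1=\delta:=(d\Delta L/(\sigma^2T))^{2/7}$, $b_2=\delta^2$ and $\eta_t=\sigma\delta^{5/2}/(dL)$. Then
\[X_T\le C\,(d\Delta L\sigma^5/T)^{1/7}.\]
\item Let $\sigma>0$ and $\sigma e^{-T^{1/4}}\le\lambda\le\sigma/d$. Take $b_1=\delta:=(d\Delta L/(\sigma^2T))^{1/3}$, $b_2=\delta^2$ and $\eta_t=\sigma\delta^2/(dL)$. Then
\[X_T\le C\,(d\Delta L\sigma^4/T)^{1/6}.\]
\end{enumerate}
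\end{cor}

The first statement in (a) recovers Theorem 1 of \citet{mofo}. With their hyperparameters and $\sigma>0$, Theorem~\ref{thm:main} gives $\limsup_TX_T=\mathcal O\big(\sigma(b_1^{1/2}+b_2^{1/4})\big)$.

\begin{proof}[\textbf{Proof Sketch of Theorem~\ref{thm:main}}]
The full proof is in Appendix~\ref{app:main}. We bound the error $\langle\hat m_t-\nabla_t,u_t\rangle$ in absolute value, coordinate by coordinate. No stability of the filter is then needed.

\textbf{Step I (Size of the updates).} A single entry of $u_t$ can be of order $\sqrt{b_1/b_2}$. Once a coordinate has received a gradient larger than $\rho$, the logarithmic telescoping of \citet{ward} and \citet{defossez} bounds its updates in mean square. Before that time, a stopping argument shows that its true gradient is small. This division lets us treat $\lambda=0$.

\textbf{Step II (Noise in the momentum).} The noise is correlated with the denominator, which has no useful lower bound. We recenter each noise term at its conditional mean weighted by the inverse denominator. The cross terms in the resulting recursion vanish exactly. The recentered noise costs $\sigma b_1$ per step, and the recentering costs $\sigma\sqrt{b_2}$.

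\textbf{Step III (Removing the denominator).} The descent lemma now bounds the average of $\langle\hat m_t,u_t\rangle$, over the coordinates that have received such a gradient, by $\mathcal O(R)$. The selected denominators sum to $\mathcal O(X_T+K)$ on average. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A larger stabilizer gives a faster rate, under a weaker noise condition than Assumption~\ref{as:noise}.

\begin{thm}[Optimal rate with a calibrated stabilizer]\label{thm:opt}
Let Assumption~\ref{as:smooth} hold, and let $\E_{t-1}\xi_t=0$ and $\E_{t-1}\|\xi_t\|_2^2\le\sigma^2$ with $\sigma>0$. Let $T$ be so large that $b:=\sqrt{\Delta L/(\sigma^2T)}$ satisfies $(1+\log T)/T\le b<1$. Take $\lambda=\sigma$, $\beta_1=\beta_2=1-b$ and $\eta_t=\sigma b/(4L)$. Then, with an absolute constant $C$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla\cL(\theta_{t-1})\|_2\le\frac{C}{\sqrt\alpha}\Big(\frac{\Delta L\sigma^2}{T}\Big)^{1/4}.
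\]
\end{thm}

In this model and in unrestricted dimension, every algorithm needs $\Omega(\Delta L\sigma^2\epsilon^{-4})$ stochastic gradients to reach expected gradient norm $\epsilon$ \citep{arjevani}. So Theorem~\ref{thm:opt} is optimal for each fixed $\alpha$.

\subsection{Lower Bounds}

Are the exponents $1/7$ and $1/6$ artifacts of our proof? The next theorem shows that they are not. The hyperparameters may be chosen with knowledge of $\Delta,L,\sigma$ and $T$.

\begin{thm}[Limits of tuning]\label{thm:lower}
Fix $\alpha\in(0,1)$ and let $n=\lceil1/(1-\alpha)\rceil$. There is $c>0$, depending only on $\alpha$, with the following property. Fix $\Delta,L,\sigma>0$ and $a\in(0,1/3]$, and let $T$ be large enough in terms of these and $\alpha$. Take any admissible hyperparameters and any $0\le\lambda\le\sigma/\sqrt T$. Let $\epsilon$ be one of
\begin{enumerate}[(a)]
\item $c\,(\Delta L\sigma^4/T)^{1/6}$;
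\item $c\,\big(\Delta L\sigma^5/(T\sqrt{\log T})\big)^{1/7}$, provided that $\lambda=0$;
\item $c\,\sigma T^{-a/2}$, provided that $1-\beta_1\ge T^{-a}$.
\end{enumerate}
Then there are a dimension $d\le n+2$, a partition, a loss and i.i.d.\ finitely supported additive noise, satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}, such that
\[
\Prob\Big(\min_{0\le t<T}\|\nabla\cL(\theta_t)\|_\infty\ge\epsilon\Big)\ge\frac12 .
\]
\end{thm}

Since $\|\cdot\|_{1,\alpha}\ge\|\cdot\|_\infty$, parts (a) and (b) match Corollary~\ref{cor:rates} in the powers of $\Delta$, $L$, $\sigma$ and $T$. Part (c) holds for arbitrarily small $a$. Hence, for such stabilizers, no choice of $\beta_2$ and step sizes gives a polynomial rate when $\beta_1$ is fixed.

In the main construction, a noisy coordinate with gradient $\epsilon$ lowers the loss by about $\eta_t\epsilon^2/\sigma$ per step. Another block uses a gate to raise the loss at least as quickly. This is consistent with smoothness unless the step sizes are too small to use up the initial gap $\Delta$.

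The same technique settles the noiseless case.

\begin{prop}\label{prop:log}
Let $\sigma=\lambda=0$. For every $T$ and all admissible hyperparameters, some loss on $\R$ satisfies Assumption~\ref{as:smooth} and
\[
|\cL'(\theta_t)|=\min\Big\{\sqrt{L\Delta},\ \frac{\Delta/2+(L/16)\sum_{s\le T}\eta_s^2}{H}\Big\}\qquad\text{for all }0\le t<T.
\]
\end{prop}

Thus the factor $\log T$ of \citet{mofo} is necessary for their schedule, and no admissible schedule beats $T^{-1/2}$.

\section{Related Works}

\subsection{Convergence of Adam}

\textbf{Upper bounds.} The proof of \citet{mofo} adapts the full-batch analysis of \citet{shi}. For dense Adam, rates of order $T^{-1/4}$ up to logarithms are known with fixed $\beta_1$, under several noise models and conventions for bias correction \citep{defossez,wang,hong}. Theorem~\ref{thm:lower} shows that MoFO has no such guarantee under bounded variance with a negligible stabilizer. We take the logarithmic telescoping and the final Cauchy--Schwarz step from this literature, where they go back to work on AdaGrad \citep{ward}. Theorem~\ref{thm:opt} adapts to the filter the view of momentum as a gradient estimator \citep{cutkosky,guo,li}. \citet{kimfan} also calibrate the stabilizer to the noise, and they prove a self-normalized tracking estimate for dense Adam. Their estimate needs a large stabilizer, while our Lemma~\ref{lem:noise} needs none.

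\textbf{Lower bounds.} Rare large gradients were used by \citet{reddi} to drive Adam uphill, and \citet{kim} studies their relation to second-moment memory. Case B of our proof is a version of that example. \citet{kimfan} use an ascending coordinate to offset the progress of noisy ones. We use the same principle, but in Cases A and C the ascent is produced by the filter. Prescribing a trajectory and then interpolating a loss through it follows \citet{drori}.

\subsection{Block Coordinate Descent and Masked Updates}

MoFO is a momentum form of the Gauss--Southwell rule \citep{nutini}. \citet{badam} analyze a block coordinate version of Adam with exact gradients. \citet{he} show that subspaces chosen greedily from stochastic gradients can prevent convergence. \citet{mgup} prove stochastic guarantees for Adam when the unselected coordinates are damped by a positive factor, and they point out that their proofs fail when this factor is zero, as it is in MoFO. Top-$k$ compression can also be made to converge by error feedback \citep{fatkhullin}, which changes the algorithm.

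\section{Conclusion and Limitations}

MoFO converges under noise of bounded variance without any change to its update. Its best worst-case exponent is $1/7$, $1/6$ or $1/4$, according as the stabilizer is zero, negligible or at the noise scale.

Several limitations remain. For $\lambda=0$ our bounds differ by a factor $(\log T)^{1/14}$. The hard instance in that case uses extremely small gradients, so the exponent $1/7$ is a statement about exact arithmetic. The tuned hyperparameters depend on $T$ and on the problem constants. The lower bounds cover constant $\beta_1,\beta_2$ and deterministic non-increasing step sizes, and the instance, including its partition, depends on them and on $T$. We do not claim that the dependence on $d$ or $\alpha$ is optimal. Nonsmooth losses and the effect of the stabilizer on forgetting are not studied here.

\appendix
\section{Theoretical Analysis}

\textbf{Roadmap.} Appendix~\ref{app:prelim} collects facts about the filter and the averaging weights. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}. Appendix~\ref{app:opt} proves Theorem~\ref{thm:opt}. Appendix~\ref{app:tools} builds the tools for the lower bounds and proves Proposition~\ref{prop:log}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

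\subsection{Supplementary Analysis on the Filter and the Averaging Weights}\label{app:prelim}

The quantity $\|x\|_{j,\alpha}$ is the maximum of $\|x_S\|_j$ over all sets $S$ with $\lceil\alpha d_k\rceil$ indices in block $k$. It is therefore a norm, and
\begin{equation}\label{eq:norms}
\max\{\|x\|_\infty,\ \alpha^{1/j}\|x\|_j\}\le\|x\|_{j,\alpha}\le\|x\|_j .
\end{equation}
By \emph{Abel summation} we mean the following fact: if all partial sums of $(x_t)$ are nonnegative and $(a_t)$ is nonnegative and non-increasing, then $\sum_t a_tx_t\ge0$.

Let $\Sigma_t(x)=\sum_{j=0}^{t-1}x^j$ and $\bar\beta=\beta_1/\sqrt{\beta_2}$. For $s\le t$ define
\[
p_t=1/\Sigma_t(\beta_1),\qquad q_t=1/\Sigma_t(\beta_2),\qquad w_{t,s}=p_t\beta_1^{t-s},\qquad \tilde w_{t,s}=q_t\beta_2^{t-s}.
\]
Then $\hat m_t=\sum_sw_{t,s}g_s=(1-p_t)\hat m_{t-1}+p_tg_t$ and $\hat v_t=\sum_s\tilde w_{t,s}g_s^2=(1-q_t)\hat v_{t-1}+q_tg_t^2$. Both $p_t$ and $q_t$ are non-increasing. Let $W$ be the lower triangular matrix $(w_{t,s})$.

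\begin{lem}\label{lem:weights}
For admissible hyperparameters the following hold.
\begin{enumerate}[(i)]
\item $\max\{b_1,1/t\}\le p_t\le b_1+1/t$ and $\sum_{s\le r}w_{t,s}\le\beta_1^{t-r}$ for $r\le t$. The same holds with $b_2,q_t,\tilde w,\beta_2$.
\item $b_2\le2b_1$, \ $p_t/q_t\le2b_1/b_2$, \ $\Sigma_t(\bar\beta)\le\kappa/p_t$, \ $\Sigma_t(\sqrt{\beta_1})\le2/p_t$, \ and $p_t/2\le\sum_sw_{t,s}^2\le p_t$.
\item $\|W\|_{2\to2}\le3$, and $\sum_t\eta_t(Wx)_t^2\le9\sum_t\eta_tx_t^2$ for every $x$.
\item $1-q_t\ge(1-p_t)^2$.
\item $u_{i,t}^2\le2\kappa b_1/b_2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Use $t\beta_1^t\le\Sigma_t(\beta_1)\le t$, $p_t-b_1=\beta_1^tp_t$ and $\sum_{s\le r}w_{t,s}=\beta_1^{t-r}p_t/p_r$.

(ii) We have $b_2\le1-\beta_1^2\le2b_1$. The other claims follow from $\Sigma_t(x)/\Sigma_t(y)\le\max\{1,(1-y)/(1-x)\}$ for $x,y\in[0,1)$.

(iii) By (i), $w_{t,s}\le b_1\beta_1^{t-s}+1/t$. These two kernels have norms at most $1$ and $2$, by the inequalities of Young and Hardy. Also $\sqrt{\eta_t}\,|(Wx)_t|\le\sum_sw_{t,s}\sqrt{\eta_s}|x_s|$.

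(iv) We have $1-q_t\ge1-1/\Sigma_t(\beta_1^2)=(1-p_t)\beta_1(1+\beta_1^{t-1})/(1+\beta_1^t)$, and $\beta_1\ge1-p_t$.

(v) By Cauchy--Schwarz, $\hat m_{i,t}^2\le\hat v_{i,t}\sum_sw_{t,s}^2/\tilde w_{t,s}=\hat v_{i,t}(p_t^2/q_t)\Sigma_t(\bar\beta^2)$. Now apply (ii).
\end{proof}

We write $\hat m_t=\nabla_t+z_t+e_t$ and introduce
\[
z_t=\sum_sw_{t,s}\xi_s,\qquad e_t=\sum_sw_{t,s}(\nabla_s-\nabla_t),\qquad
\tilde e_t=\Big(\sum_s\tilde w_{t,s}\|\nabla_s-\nabla_t\|_2^2\Big)^{1/2},\qquad U=\sum_{t\le T}\eta_t^2\|u_t\|_2^2 .
\]

\begin{lem}\label{lem:drift}
Under Assumption~\ref{as:smooth}, $\sum_t\|e_t\|_2^2\le L^2U/b_1^2$ and $\sum_t\tilde e_t^2\le4L^2U/b_2^2$.
\end{lem}

\begin{proof}
We have $\|\nabla_s-\nabla_t\|_2\le L\sum_{s\le r<t}\eta_r\|u_r\|_2$. Minkowski's inequality and Lemma~\ref{lem:weights}(i) give
\[
\|e_t\|_2\le L\sum_{r<t}\beta_1^{t-r}\eta_r\|u_r\|_2,\qquad \tilde e_t\le L\sum_{r<t}\beta_2^{(t-r)/2}\eta_r\|u_r\|_2 .
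\]
Apply Young's convolution inequality and $1-\sqrt{\beta_2}\ge b_2/2$.
\end{proof}

Let $D_{i,t}=\sqrt{\hat v_{i,t}}+\lambda$. The descent lemma and Minkowski's inequality give, on every sample path,
\begin{align}
\sum_{t\le T}\eta_t\langle\nabla_t,u_t\rangle&\le\Delta+LU/2,\label{eq:descent}\\
D_{i,t}&\le\lambda+|\nabla_{i,t}|+\Big(\sum_s\tilde w_{t,s}(\nabla_{i,s}-\nabla_{i,t})^2\Big)^{1/2}+\Big(\sum_s\tilde w_{t,s}\xi_{i,s}^2\Big)^{1/2}.\label{eq:denom}
\end{align}

\subsection{Proof of Theorem~\ref{thm:main} (Convergence of Stochastic MoFO)}\label{app:main}

Here $\lesssim$ hides factors that depend only on an upper bound for $\kappa$. Since $\|\nabla_1\|_2^2\le2L\Delta$, Lemma~\ref{lem:weights}(v) gives $\|\nabla_t\|_2\le G-\sigma$, and so $\E g_{i,t}^2\le G^2$. In particular, all expectations below are finite.

In the next three lemmas we fix a coordinate $i$ and omit its index, except in $\sigma_i$. Define
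\[
\tau=\min\{t:|g_t|>\rho\},\qquad \tilde u_t=u_t\one\{t\ge\tau\},\qquad V_0=\rho^2,\qquad V_t=\beta_2V_{t-1}+g_t^2,\qquad y_t=g_t^2/V_t .
\]
Then $V_t=\beta_2^t\rho^2+\hat v_t/q_t$. For $t\ge\tau$ the second term is the larger one, so
\begin{equation}\label{eq:awake}
D_t^2\ge q_tV_t/2\qquad(t\ge\tau).
\end{equation}

\begin{lem}\label{lem:early}
For $t<\tau$ we have $|\hat m_t|\le\rho$ and $|u_t|\le\sqrt\kappa\,\Gamma$. Moreover,
$\sum_t\eta_t\E[|\nabla_t|\one\{t<\tau\}]\le\rho H+\sigma_i\sqrt Q$.
\end{lem}

\begin{proof}
The bound on $\hat m_t$ is immediate. The bound on $u_t$ follows from Lemma~\ref{lem:weights}(v) if $\lambda=0$, and from $\rho\le\lambda$ otherwise. Let $A=\{|g_t|\le\rho\}$. Since $\E_{t-1}\xi_t=0$,
\[
\nabla_t\,\E_{t-1}\one_A=\E_{t-1}[g_t\one_A]+\E_{t-1}[\xi_t\one_{A^c}].
\]
Take absolute values, multiply by $\one\{\tau\ge t\}$ and take expectations. This gives $\E[|\nabla_t|\one\{t<\tau\}]\le\rho+\sigma_i\sqrt{\Prob(\tau=t)}$. Sum over $t$, using Cauchy--Schwarz and $\sum_t\Prob(\tau=t)\le1$.
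\end{proof}

\begin{lem}\label{lem:late}
We have $\sum_t\eta_t\E y_t\le2b_2H$, \ $\sum_t\eta_t\E\tilde u_t^2\le8\kappa^2H$, \ and $\sum_t\eta_t^2\E\tilde u_t^2\le4\kappa^2Q$.
\end{lem}

\begin{proof}
We have $y_t=b_2+\beta_2(1-V_{t-1}/V_t)\le b_2+\beta_2\log(V_t/V_{t-1})$ and $\E V_t\le\rho^2+TG^2$. By Jensen's inequality, $\sum_{s\le t}\E y_s\le b_2t+\ell$. For nonnegative non-increasing $(a_t)$, Abel summation gives
\begin{equation}\label{eq:ysum}
\sum_ta_t\E y_t\le b_2\sum_ta_t+a_1\ell .
\end{equation}
By \eqref{eq:awake}, $V_t\ge\beta_2^{t-s}V_s$, Cauchy--Schwarz and Lemma~\ref{lem:weights}(ii),
\[
\tilde u_t^2\le\frac{2p_t^2}{q_t}\Big(\sum_{s\le t}\bar\beta^{\,t-s}\sqrt{y_s}\Big)^2\le\frac{4\kappa b_1}{b_2}\sum_{s\le t}\bar\beta^{\,t-s}y_s .
\]
Hence $\sum_ta_t\tilde u_t^2\le(4\kappa^2/b_2)\sum_ta_ty_t$. Apply \eqref{eq:ysum} with $a_t=\eta_t$ and $a_t=\eta_t^2$, and recall that $\eta_1\ell\le b_2H$.
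\end{proof}

\begin{lem}\label{lem:noise}
There is a constant $C$, depending only on an upper bound for $\kappa$, such that
\[
\sum_t\eta_t\E|z_t\tilde u_t|\le\frac12\sum_t\eta_t\E[D_t\tilde u_t^2]+C\sigma_i\big(b_1+\sqrt{b_2}\big)H .
\]
\end{lem}

\begin{proof}
Let $\bar y_t=\E_{t-1}y_t$ and $\phi_t=\sqrt{\beta_2V_{t-1}/V_t}=\sqrt{1-y_t}$, so that $0\le1-\phi_t\le y_t\le1$. Write $\xi_t=\zeta_t+\omega_t$, where
\[
\omega_t=\begin{cases}\E_{t-1}[\xi_t\phi_t]/\E_{t-1}\phi_t&\text{if }\bar y_t\le1/2,\\ \xi_t&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:three}
\E_{t-1}\omega_t^2\le4\sigma_i^2\bar y_t,\qquad \E_{t-1}\frac{\zeta_t}{\sqrt{V_t}}=0,\qquad \E_{t-1}\frac{\zeta_t^2}{\sqrt{V_t}}\le2\sigma_i\sqrt{\bar y_t}.
\end{equation}
If $\bar y_t>1/2$, then $\zeta_t=0$ and all three are clear. Let $\bar y_t\le1/2$. Then $\E_{t-1}\phi_t\ge1/2$ and $|\E_{t-1}[\xi_t\phi_t]|=|\E_{t-1}[\xi_t(1-\phi_t)]|\le\sigma_i\sqrt{\bar y_t}$, which gives the first claim. The second holds by the choice of $\omega_t$. For the third, note that $g_t-\zeta_t=\nabla_t+\omega_t$ is determined by the past and that $\E_{t-1}\zeta_t^2\le\sigma_i^2+\omega_t^2\le3\sigma_i^2$. So the second claim and Cauchy--Schwarz give
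\[
\E_{t-1}\frac{\zeta_t^2}{\sqrt{V_t}}=\E_{t-1}\frac{\zeta_tg_t}{\sqrt{V_t}}\le\sqrt3\,\sigma_i\sqrt{\bar y_t}.
\]

Let $Z_0=0$ and $Z_t=\beta_1Z_{t-1}+\zeta_t$, so that $z_t=p_tZ_t+(W\omega)_t$. Put $x_t=\sqrt{\E y_t}$. Expand $Z_t^2$ and use \eqref{eq:three}, $V_t\ge\beta_2V_{t-1}$ and $\beta_1^2/\sqrt{\beta_2}\le\beta_1$. We obtain
\[
\E\frac{Z_t^2}{\sqrt{V_t}}\le\beta_1\E\frac{Z_{t-1}^2}{\sqrt{V_{t-1}}}+2\sigma_ix_t,\qquad\text{hence}\qquad p_t\,\E\frac{Z_t^2}{\sqrt{V_t}}\le2\sigma_i(Wx)_t .
\]
By \eqref{eq:awake}, $|p_tZ_t\tilde u_t|\le\frac12D_t\tilde u_t^2+p_t^2Z_t^2/\sqrt{q_tV_t}$. By Lemma~\ref{lem:weights}(i), $p_t^2/q_t\le2b_1^2/b_2+2/t$. Also
\begin{equation}\label{eq:harm}
\sum_t\eta_t/t\le\eta_1\ell\le b_2H .
\end{equation}
Cauchy--Schwarz, Lemma~\ref{lem:weights}(ii)--(iii) and Lemma~\ref{lem:late} now give
\begin{align*}
\sum_t\eta_t\E\frac{p_t^2Z_t^2}{\sqrt{q_tV_t}}&\le2\sigma_i\Big(\sum_t\eta_t\frac{p_t^2}{q_t}\Big)^{1/2}\Big(9\sum_t\eta_tx_t^2\Big)^{1/2}\le12\sigma_iH\sqrt{b_1^2+b_2^2}\lesssim\sigma_ib_1H,\\
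\sum_t\eta_t\E|(W\omega)_t\tilde u_t|&\le\Big(9\sum_t\eta_t\E\omega_t^2\Big)^{1/2}\Big(\sum_t\eta_t\E\tilde u_t^2\Big)^{1/2}\lesssim\sigma_i\sqrt{b_2}\,H .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We return to vector notation. Let $P_t=\langle\hat m_t,\tilde u_t\rangle=\sum_iD_{i,t}\tilde u_{i,t}^2$. Since $\Gamma\ge1$, Lemmas~\ref{lem:early} and~\ref{lem:late} give
\begin{equation}\label{eq:U}
\sum_t\eta_t^2\E\|\tilde u_t\|_2^2\lesssim dQ,\qquad \E U\lesssim d\Gamma^2Q .
\end{equation}
Substitute the identity
\[
\langle\nabla_t,u_t\rangle=P_t-\langle z_t,\tilde u_t\rangle-\langle e_t,\tilde u_t\rangle+\langle\nabla_t,u_t-\tilde u_t\rangle
\]
into \eqref{eq:descent} and take expectations. Lemma~\ref{lem:noise} controls the second term. By Cauchy--Schwarz, Lemma~\ref{lem:drift} and \eqref{eq:U}, the third contributes $\lesssim dL\Gamma Q/b_1$. By Lemma~\ref{lem:early}, the fourth contributes $\lesssim\Gamma(d\rho H+\sigma\sqrt Q)$, where $d\rho H\le L\eta_TH\le LQ$. Write $\operatorname{avg}Y_t=H^{-1}\sum_t\eta_t\E Y_t$. We have shown that
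\[
\operatorname{avg}P_t\lesssim R .
\]

Let $S_t$ be the set of selected coordinates. Cauchy--Schwarz, Lemma~\ref{lem:drift} and \eqref{eq:U} also give
\[
\operatorname{avg}\|e_t\|_1\lesssim\frac{dL\Gamma Q}{b_1H}\le R,\qquad \operatorname{avg}\sqrt d\,\tilde e_t\lesssim\frac{dL\Gamma Q}{b_2H}\le K .
\]
Sum \eqref{eq:denom} over $S_t$ and use $\sum_{i\in S_t}|\nabla_{i,t}|\le\|\nabla_t\|_{1,\alpha}$. This yields $\operatorname{avg}\sum_{i\in S_t}D_{i,t}\lesssim X_T+K$. Next, $\E z_{i,t}^2\le\sigma_i^2p_t$, and $\operatorname{avg}p_t\le3b_1$ by \eqref{eq:harm}. So $\operatorname{avg}\|z_t\|_1\le\sigma\sqrt{3b_1}\le\sqrt{3RK}$. Finally, by Lemma~\ref{lem:early},
\[
\|\nabla_t\|_{1,\alpha}\le\|\hat m_t\|_{1,\alpha}+\|z_t\|_1+\|e_t\|_1,\qquad
\|\hat m_t\|_{1,\alpha}\le d\rho+\Big(P_t\sum_{i\in S_t}D_{i,t}\Big)^{1/2}.
\]
Since $d\rho\le R$, averaging gives $X_T\lesssim R+\sqrt{R(X_T+K)}$. Therefore $X_T\lesssim R+\sqrt{RK}$. The last assertion of the theorem follows from \eqref{eq:norms}.
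\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In (a), $\ell=\mathcal O(\log T)$ and $H=\Theta(\sqrt T)$, so the theorem applies for large $T$. The two schedules have $Q=\mathcal O(\log T)$ and $Q=\mathcal O(1)$, and $R,K=\mathcal O((1+Q)/H)$.

In (b), $\ell=\mathcal O(\log T)$ and $\delta^2T=\Theta(T^{3/7})$. In (c), $\ell=\mathcal O(T^{1/4})$ and $\delta^2T=\Theta(T^{1/3})$. In both cases $\kappa\le2$, and $T\ge\ell/b_2$ for large $T$. So the theorem applies, with $Q\le2\eta_1^2T$. The parameters satisfy $\Delta/H=\sigma\delta$, $dL\Gamma\eta_1\le2\sigma\delta^2$, $\Gamma\le2/\delta$ and $\Gamma/\sqrt T=o(\delta)$. Hence $R\lesssim\sigma\delta$ and $K\lesssim\sigma$, which gives $X_T\lesssim\sigma\sqrt\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt} (Optimal Rate with a Calibrated Stabilizer)}\label{app:opt}

\begin{proof}
Let $\eta=\sigma b/(4L)$, $P_t=\langle\hat m_t,u_t\rangle=\sum_iD_{i,t}u_{i,t}^2\ge\sigma\|u_t\|_2^2$ and $\Pi=\sum_t\E P_t$. Then $\E U\le\eta^2\Pi/\sigma$. Lemmas~\ref{lem:weights} and~\ref{lem:drift} give
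\[
\sum_t\E\|e_t\|_2^2\le\frac{\sigma\Pi}{16},\qquad\sum_t\E\tilde e_t^2\le\frac{\sigma\Pi}4,\qquad\sum_t\E\|z_t\|_2^2\le\sigma^2\sum_tp_t\le2b\sigma^2T .
\]
It follows that $\sum_t\E|\langle e_t,u_t\rangle|\le\Pi/4$. Also $|\langle z_t,u_t\rangle|\le P_t/4+\|z_t\|_2^2/\sigma$ and $L\,\E U/(2\eta)\le\Pi/8$. By \eqref{eq:descent},
\[
\tfrac38\Pi\le\Delta/\eta+2b\sigma T=6b\sigma T,\qquad\text{so}\qquad\Pi\le16b\sigma T .
\]
Let $X=T^{-1}\sum_t\E\|\nabla_t\|_{2,\alpha}$. By \eqref{eq:norms} and \eqref{eq:denom}, $T^{-1}\sum_t\E\max_iD_{i,t}\le X+4\sigma$. Since $\|\hat m_t\|_{2,\alpha}^2\le P_t\max_iD_{i,t}$, the triangle inequality and Cauchy--Schwarz give
\[
X\le\sqrt{16b\sigma(X+4\sigma)}+3\sigma\sqrt b .
\]
Thus $X\le C\sigma\sqrt b=C(\Delta L\sigma^2/T)^{1/4}$, and \eqref{eq:norms} completes the proof.
\end{proof}

\subsection{Tools for the Lower Bounds}\label{app:tools}

We first feed MoFO a prescribed input sequence and then find a loss that produces it. We use the following theorem of \citet[Theorem 7]{drori}, in the form stated by \citet[Theorem 1]{abbas}. Suppose that finitely many triples $(x^i,g^i,f^i)\in\R^d\times\R^d\times\R$ satisfy, for all $i,j$,
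\begin{equation}\label{eq:interp}
\frac1{2L}\|g^i-g^j\|_2^2-\frac L4\Big\|x^i-x^j-\frac{g^i-g^j}L\Big\|_2^2\le f^i-f^j-\langle g^j,x^i-x^j\rangle .
\end{equation}
Then some function with $L$-Lipschitz gradient has value $f^i$ and gradient $g^i$ at each $x^i$, and has minimum $\min_i(f^i-\|g^i\|_2^2/(2L))$.

Divide the blocks into a noisy group and a deterministic group, so that $\theta=(\theta^{\rm n},\theta^{\rm d})$. Feed MoFO the inputs $g_t=(\mu+\xi_t,\gamma_t)$. Here $\mu$ and $\gamma_t$ are deterministic, and the $\xi_t$ are i.i.d., centered and finitely supported. The filter acts within blocks, so the path $\theta_t^{\rm d}$ is deterministic.

\begin{lem}\label{lem:realize}
Suppose that one coordinate of $\theta^{\rm d}$, called the clock, decreases by $h_t>0$ at step $t$. Suppose that $\|(\mu,\gamma_t)\|_2^2\le L\Delta$ for $t\le T$, and that for some $C_0\ge1$ and all $1\le t<T$,
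\begin{equation}\label{eq:realize}
\|\theta^{\rm d}_t-\theta^{\rm d}_{t-1}\|_2\le C_0h_t,\qquad\|\gamma_{t+1}-\gamma_t\|_2\le\frac{Lh_t}{16C_0}.
\end{equation}
Define
\[
F_t=\sum_{s\le t}\Big(\frac L{16}h_s^2-\eta_s\langle(\mu,\gamma_s),u_s\rangle\Big),\qquad\mathcal G=\{F_t\ge-\Delta/2\text{ for all }t<T\}.
\]
Then there is a loss satisfying Assumption~\ref{as:smooth} such that, on $\mathcal G$, MoFO with the oracle $\nabla\cL+(\xi_t,0)$ has $\nabla\cL(\theta_{t-1})=(\mu,\gamma_t)$ for all $t\le T$.
\end{lem}

\begin{proof}
Collect the triples $(\theta_t,(\mu,\gamma_{t+1}),F_t)$ for $0\le t<T$ and all outcomes in $\mathcal G$. There are finitely many. Take two of them, with times $s\le t$ and with points at distance $\Lambda$. The clock gives $\sum_{s<r\le t}h_r\le\Lambda$. So $\gamma_{s+1},\dots,\gamma_{t+1}$ lie within $L\Lambda/(16C_0)$ of each other. The left side of \eqref{eq:interp} is then at most $\big(\frac1{512}-\frac14(\frac{15}{16})^2\big)L\Lambda^2\le-L\Lambda^2/8$.

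The random part of $F_t$ is $\langle\mu,\theta_t^{\rm n}-\theta_0^{\rm n}\rangle$, and it cancels on the right side of \eqref{eq:interp}. Up to sign, what remains is
\[
\sum_{s<r\le t}\Big(\langle\gamma_r-\gamma,\theta_r^{\rm d}-\theta_{r-1}^{\rm d}\rangle+\frac L{16}h_r^2\Big),\qquad\gamma\in\{\gamma_{s+1},\gamma_{t+1}\}.
\]
This has absolute value at most $L\Lambda^2/8$, so \eqref{eq:interp} holds. The interpolating loss vanishes at $\theta_0$ and is at least $-\Delta$. By induction on $t$, the run on this loss coincides with the prescribed run on $\mathcal G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\epsilon$ be the stated value, and take one coordinate with $\gamma_t=\epsilon$. Then $u_t=1$ and $h_t=\eta_t$. Write $H_t=\sum_{s\le t}\eta_s$. The ratio $H_t^{-1}\sum_{s\le t}\eta_s^2$ is non-increasing in $t$. Therefore $F_t=\frac L{16}\sum_{s\le t}\eta_s^2-\epsilon H_t\ge-\Delta H_t/(2H)$, and Lemma~\ref{lem:realize} applies.
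\end{proof}

We call a block's share of $-\langle(\mu,\gamma_t),u_t\rangle$ its \emph{gain} at step $t$, and the negative of this its \emph{cost}. For $n=\lceil1/(1-\alpha)\rceil$ we have $\lceil\alpha n\rceil=n-1$. So in a block of size $n$ the filter drops exactly one coordinate, of smallest momentum magnitude. We call the first coordinate of such a block the \emph{worker}. The other $n-1$ receive identical inputs and are called \emph{gates}. A block of size one is always updated.

For $\beta_1>0$, put $A_t=\sum_{s=1}^t\beta_1^{-s}$ and $A_0=0$. Then
\begin{equation}\label{eq:A}
w_{t,s}=(A_s-A_{s-1})/A_t,\qquad A_t-A_{t-1}=\beta_1^{-t}=p_tA_t .
\end{equation}
The next lemma gives slowly varying inputs, with no noise, on which MoFO climbs steadily.

\begin{lem}\label{lem:pump}
There are $c,C>0$, depending only on $n$, with the following property. Let $\beta_1<\sqrt{\beta_2}$, $\lambda\le1$ and $p_{t_0}\le c$. Then there are inputs $\pi_t\in\R^n$ for a block of size $n$ such that:
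\begin{enumerate}[(i)]
\item $\|\pi_t\|_2\le C$ for all $t$, $\pi_{t+1}=\pi_t$ for $t<t_0$, and $\|\pi_{t+1}-\pi_t\|_2\le Cp_t$ for $t\ge t_0$;
\item $\|u_t\|_2\le C$ for all $t$, and this remains true for the inputs $\pi_{\min\{t,t_*\}}$ with any $t_*\ge1$;
\item $-\sum_{s\le t}\langle\pi_s,u_s\rangle\ge ct-C\min\{t,t_0\}$ for all $t$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Construction.} Define the phase $\varphi_t=\log(A_t/A_{t_0})$. For $t\ge t_0$ its increment $\varphi_t-\varphi_{t-1}=-\log(1-p_t)$ lies in $[p_t,2p_t]$. We prescribe the momenta through two profiles, constant for $\varphi\le0$ and $1$-periodic for $\varphi\ge0$. The worker has the profile
\[
M_1(\varphi)=2+\cos(2\pi\max\{\varphi,0\}).
\]
The gates have a smooth profile $M_2$. On $[0,1]$ it equals $4$ outside $[\frac18,\frac38]$, equals $\frac12$ on $[\frac3{16},\frac5{16}]$, and is monotone on the two remaining intervals. We take it so steep that $\int_0^1(M_2')^2\ge\Theta$, where $\Theta\ge1$ is fixed below in terms of $n$. The functions $\Phi_j=M_j+M_j'$ are Lipschitz and satisfy
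\[
|\Phi_1|\le10,\qquad\Phi_1\le-\tfrac32\text{ on }[\tfrac18,\tfrac38],\qquad\int_0^1|\Phi_2|\le11,\qquad\int_0^1\Phi_2^2\ge\Theta .
\]
Let the input be $\pi_{j,t}=M_j(0)$ for $t\le t_0$, and
\[
\pi_{j,t}=\frac{A_tM_j(\varphi_t)-A_{t-1}M_j(\varphi_{t-1})}{A_t-A_{t-1}}\qquad(t>t_0).
\]
By \eqref{eq:A}, $\hat m_{j,t}=M_j(\varphi_t)$ for all $t$. Since $(e^\varphi M_j)'=e^\varphi\Phi_j$, the input $\pi_{j,t}$ is an average of $\Phi_j$ over $[\varphi_{t-1},\varphi_t]$. This proves (i).

\emph{Periods.} Call $\{t:k<\varphi_t\le k+1\}$, for $k=0,1,\dots$, a period. Within a period, the non-increasing sequence $p_t=\beta_1^{-t}/A_t$ varies by a factor at most $e$. So the phase increments are within a factor $2e$ of each other. Take $p_{t_0}$ small in terms of the profiles and compare sums with integrals. In every period, with absolute constants $c',C'>0$ that may change from line to line:
\begin{itemize}
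\item a fraction at least $c'$ of the steps have phase in $[\frac3{16},\frac5{16}]$ modulo $1$;
\item the mean of $|\pi_{2,t}|$ is at most $C'$;
\item the means of $\pi_{1,t}^2$ and $\pi_{2,t}^2$ are at least $c'$ and $c'\Theta$.
\end{itemize}
Since $A_t/t$ increases, the last index of a period is at most $e$ times its first index. Hence the first period end $t_1\ge2t_0$ satisfies $t_1\le6t_0$.

\emph{Second moments.} Each phase increment is at least $\log(1/\beta_1)\ge\frac12\log(1/\beta_2)$. So the weights $\beta_2^{-s}$ vary by a factor at most $e^2$ within a period. At a period end, $\hat v_{j,t}$ is a convex combination of $M_j(0)^2$ and the weighted means of $\pi_{j,s}^2$ over the periods. The first term has weight at most $1/2$ once $t\ge2t_0$. By Lemma~\ref{lem:weights}(iv), $\hat v_{j,t}\ge e^{-2(\varphi_t-\varphi_s)}\hat v_{j,s}$ for $s\le t$, which covers the times between period ends. We conclude that
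\begin{equation}\label{eq:vlower}
\hat v_{1,t},\,\hat v_{2,t}\ge c'\quad\text{for all }t,\qquad\hat v_{2,t}\ge c'\Theta\quad\text{for }t\ge t_1 .
\end{equation}
This bounds $u_t$. Now suppose that a coordinate's input is frozen at the value $x$ from time $t_*$ on. For $t>t_*$,
\[
\hat m_t=\vartheta\hat m_{t_*}+(1-\vartheta)x,\qquad\hat v_t=\tilde\vartheta\hat v_{t_*}+(1-\tilde\vartheta)x^2,
\]
where $\vartheta=\prod_{t_*<s\le t}(1-p_s)$ and $\tilde\vartheta=\prod_{t_*<s\le t}(1-q_s)\ge\vartheta^2$. Since $x$ is bounded, \eqref{eq:vlower} shows that $\hat v_t$ is at least a constant times $\max\{\vartheta^2,x^2\}$. As $|\hat m_t|\le4\vartheta+|x|$, this proves (ii).

\emph{Gain.} The worker can be selected only when $M_1\ge M_2$. The phase is then positive and lies in $[\frac18,\frac38]$ modulo $1$, so $\pi_{1,t}\le-1$ while $\hat m_{1,t}\ge1$. Thus the worker's gain is never negative, and it is at least $1/11$ whenever the worker is selected. The worker is selected at all positive phases in $[\frac3{16},\frac5{16}]$ modulo $1$.

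Let $t>t_1$. The period containing $t$ starts after $t/3$ and ends by $3t$. The worker's total gain up to $t$ is therefore at least $c'(t/3-t_1)$. By \eqref{eq:vlower}, the total cost of the gates on $(t_1,t]$ is at most $C'n\Theta^{-1/2}t$. Fix $\Theta$ so that this is at most $c't/6$. Each of the first $t_1\le6t_0$ steps has bounded cost, by (i) and (ii). This proves (iii), also for $t\le t_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Limits of Tuning)}\label{app:lower}

\begin{proof}
Multiplying the loss, the noise and $\lambda$ by the same positive number changes neither the iterates nor the statement. So we assume $\sigma=2n$. Each instance below has at most $n$ noisy coordinates, each of variance at most $4$, and therefore satisfies Assumption~\ref{as:noise}. In parts (a), (b) and (c) respectively, let
\[
\delta=c_1\Big(\frac{\Delta L}T\Big)^{1/3},\qquad\delta=c_1\Big(\frac{\Delta L}{T\sqrt{\log T}}\Big)^{2/7},\qquad\delta=T^{-a},
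\]
and put $\epsilon=c_0\sqrt\delta$. The constants $c_0\le10^{-3}$ and $c_1$ depend only on $n$ and are fixed in Case C. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in the hyperparameters. In particular, $\lambda\le\sigma/\sqrt T=o(\delta)$.

We apply Lemma~\ref{lem:realize}. In each instance all prescribed gradients are $o(1)$, and one entry of $\mu$ equals $\epsilon$. It remains to check \eqref{eq:realize} and to show that $\Prob(\mathcal G)\ge1/2$. Write $H_t=\sum_{s\le t}\eta_s$ and $Q_t=\sum_{s\le t}\eta_s^2$.

\paragraph{The clock.}
The clock forms its own block, and we write $h_t=\eta_t\nu_t$. The \emph{slow clock} has constant input $\sigma/\sqrt T\ge\lambda$. It has $\nu_t\ge1/2$ and cost $o(\delta)$ per step.

The \emph{fast clock} is used only when $\lambda=0$ and $\beta_1>0$. Its input is $\iota A_t$ with $\iota>0$. By \eqref{eq:A},
\[
\hat m_t=\frac\iota{A_t}\sum_{s\le t}(A_s-A_{s-1})A_s\ge\frac{\iota A_t}2,\qquad
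\hat v_t\le\iota^2q_tA_t\sum_{s\le t}A_s\le\iota^2A_t^2\frac{q_t}{p_t}.
\]
Also $\hat v_t\le\iota^2A_t^2$. Hence $\nu_t\ge\frac12\max\{1,\sqrt{p_t/q_t}\}$. The speed $\nu_t$ does not depend on $\iota$. We take $\iota$ so small that the cost is at most $T^{-1/2}$ per step and the clock uses at most half of the second bound in \eqref{eq:realize}.

With either clock,
\begin{equation}\label{eq:F}
F_t\ge\frac L{64}Q_t-o(\delta)H_t+\sum_{s\le t}\eta_s\,(\text{gain of the other blocks at step }s).
\end{equation}

\paragraph{The random inputs.}
Each instance has a \emph{sign coordinate}, whose inputs $\varsigma_t\in\{-1,1\}$ are i.i.d.\ with mean $\epsilon$. Its denominator is $1+\lambda$, and its momentum is $Y_t=(W\varsigma)_t$. Cases A and B also use i.i.d.\ Bernoulli$(r)$ variables $B_t$, independent of $\varsigma$. Their running means form a reverse martingale. By the maximal inequality, the event
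\[
\mathcal E=\Big\{\sum_{s\le t}B_s\le4rt\text{ for all }t\le T\Big\}
\]
has probability at least $3/4$.

Let $\psi_s$ be $1$-Lipschitz functions that may depend on $B$. With probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\epsilon\sum_{s\le t}\eta_s\big(\psi_s(Y_s)-\E[\psi_s(Y_s)\mid B]\big)\le\frac\Delta8+\frac L{128}Q_t\qquad\text{for all }t\le T .
\end{equation}
Indeed, changing $\varsigma_j$ changes the left side by at most $2\epsilon\sum_{s=j}^t\eta_sw_{s,j}$. By Lemma~\ref{lem:weights}(iii), the squares of these numbers sum to at most $36\epsilon^2Q_t$. The square of the right side is at least $\Delta LQ_t/256$. McDiarmid's inequality and a union bound give failure probability at most $T\exp(-\Delta L/(4608\epsilon^2))=o(1)$.

We show that $\mathcal G$ holds whenever \eqref{eq:conc} holds and, in Cases A and B, $\mathcal E$ holds. In those two cases the deterministic group is the slow clock alone, so \eqref{eq:realize} is trivial.

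\paragraph{Case A: $b_1\ge\delta$.}
This case includes all of part (c). Let $r=10^{-5}\delta$. Take a block of size $n$ whose worker is the sign coordinate and whose gates receive
\[
\varsigma_t+2\epsilon-3\epsilon B_t/r .
\]
This input has mean zero, so the gates have zero gain. Its variance is at most $1+9\epsilon^2/r\le2$.

Call $t$ \emph{calm} if $(WB)_t\le r/3$. At a calm time the gate momentum lies in $[Y_t+\epsilon,Y_t+2\epsilon]$. So the worker is selected if $Y_t<-\epsilon$ and is dropped if $Y_t>0$. Its update is therefore at most $\psi_t(Y_t)/(1+\lambda)$, where
\[
\psi_t(y)=\min\{y+\epsilon,0\}\text{ at calm times},\qquad\psi_t(y)=\max\{y,0\}\text{ otherwise.}
\]
Let $z=Y_t-\epsilon$. By Lemma~\ref{lem:weights}(ii), $\frac38p_t\le\E z^2\le p_t$. The independent centered summands of $z$ have kurtosis at most $6$, so $\E z^4\le6(\E z^2)^2$. By H\"older's inequality, $\E|z|\ge(\E z^2)^{3/2}/(\E z^4)^{1/2}\ge\sqrt{p_t}/4$. The positive and negative parts of $z$ thus have a common mean in $[\sqrt{p_t}/8,\sqrt{p_t}/2]$. Since $p_t\ge\delta$, we have $\epsilon\le10^{-3}\sqrt{p_t}$, and hence
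\[
\E[\psi_t(Y_t)\mid B]\le\sqrt{p_t}\,\big(\one\{t\text{ is not calm}\}-\tfrac1{10}\big).
\]
At time $s$ the indicator is at most $\sqrt{3(WB)_s/r}\le\sqrt{3p_s/r}\sum_{j\le s}\beta_1^{(s-j)/2}B_j$. So
\[
\sum_{s\le t}\eta_s\sqrt{p_s}\,\one\{s\text{ is not calm}\}\le\sqrt{3/r}\,\sum_{j\le t}B_j\sum_{s=j}^t\eta_sp_s\beta_1^{(s-j)/2}.
\]
The inner sum is non-increasing in $j$. On $\mathcal E$, Abel summation lets us replace each $B_j$ by $4r$. By Lemma~\ref{lem:weights}(ii), the result is at most $8\sqrt{3r}H_t\le\sqrt\delta H_t/20$. It follows that $\sum_{s\le t}\eta_s\E[\psi_s(Y_s)\mid B]\le-\sqrt\delta H_t/20$. By \eqref{eq:F} and \eqref{eq:conc},
\[
F_t\ge\big(c_0\delta/40-o(\delta)\big)H_t-\Delta/8\ge-\Delta/2 .
\]

In the two remaining cases the sign coordinate forms its own block. Taking $\psi_s(y)=y$ in \eqref{eq:conc} turns \eqref{eq:F} into
\begin{equation}\label{eq:F2}
F_t\ge\frac L{128}Q_t-\frac\Delta8-\big(c_0^2+o(1)\big)\delta H_t+\sum_{s\le t}\eta_s\,(\text{gain of the third block at step }s).
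\end{equation}

\paragraph{Case B: part (b), with $b_1<\delta$ and $b_2\ge2\delta^2\log T$.}
Let $N=\lceil\delta^{-2}\rceil$ and $r=1/(120N)$. The third block is one coordinate with input $\sqrt r\,(2B_t/r-1)$. This has mean $\sqrt r$ and variance at most $4$. Since $\lambda=0$, we may drop the factor $\sqrt r$ when computing $u_t$.

For large $T$ we have $\beta_1^N\le\beta_2^{N/2}\le1/T\le r/4$. By Lemma~\ref{lem:weights}(i), the spikes ($B_s=1$) at times $s\le t-N$ add at most $1/2$ to $\hat m_t$ and at most $1/4$ to $\hat v_t$. Let $J_t$ be the number of spikes in $(t-N,t]$. If $J_t=0$, then $\hat m_t\le-1/2$ and $\hat v_t\le5/4$, so $u_t\le-1/3$. In general $\hat m_t\le(2/r)\sum_{s>t-N}w_{t,s}B_s$, and $\sqrt{\hat v_t}\ge\sqrt{\tilde w_{t,s}}/r$ for each spike $s$. Moreover,
\[
\frac{w_{t,s}}{\sqrt{\tilde w_{t,s}}}\le\frac{p_t}{\sqrt{q_t}}\le\frac{b_1}{\sqrt{b_2}}+\frac1{\sqrt t}\le2 .
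\]
Hence $u_t\le4J_t$. In all cases, then, $u_t\le5J_t-1/3$.

On $\mathcal E$ we have $\sum_{s\le t}J_s\le4rNt=t/30$, so $\sum_{s\le t}u_s\le-t/6$. By Abel summation, the last sum in \eqref{eq:F2} is at least $\sqrt rH_t/6\ge\delta H_t/100$. Therefore $F_t\ge-\Delta/2$.

\paragraph{Case C: $b_1<\delta$, and in part (b) also $b_2<2\delta^2\log T$.}
Use the slow clock in part (a) and the fast clock in part (b). Let $t_0=\lceil\delta^{-2}/\log T\rceil$. For $t\ge t_0$ we have $p_t\le2\delta$, and in part (b) also $q_t\le3\delta^2\log T$. So for $t\ge t_0$,
\[
\frac{p_t}{\nu_t}\le\chi:=\begin{cases}4\delta&\text{in part (a)},\\5\delta^{3/2}\sqrt{\log T}&\text{in part (b)}.\end{cases}
\]
Let $c,C$ be the constants of Lemma~\ref{lem:pump}, and put $C_0=1+2C$ and $\eta_*=32CC_0\delta\chi/L$. Let $t_*$ be the first $t$ with $\eta_t<\eta_*$, or $T$ if there is none. The third block has size $n$ and receives the deterministic inputs $\delta\pi_{\min\{t,t_*\}}$. The factor $\delta$ has the same effect on the updates as replacing $\lambda$ by $\lambda/\delta\le1$, so the lemma applies.

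The first bound in \eqref{eq:realize} follows from Lemma~\ref{lem:pump}(ii) and $\nu_t\ge1/2$. The block's input changes between steps $t$ and $t+1$ only if $t_0\le t<t_*$. The change is then at most
\[
C\delta p_t\le C\delta\chi\nu_t=\frac{L\eta_*\nu_t}{32C_0}\le\frac{Lh_t}{32C_0}.
\]
This gives the second bound in \eqref{eq:realize}.

For the steps up to $t_*$ we use Lemma~\ref{lem:pump}(iii) and Abel summation. Each later step has $\eta_s<\eta_*$ and cost at most $C^2\delta$. So the last sum in \eqref{eq:F2} is at least
\[
c\delta H_t-C\delta\sum_{s\le\min\{t,t_0\}}\eta_s-(c+C^2)\delta\eta_*T .
\]
Choose $c_0$ with $c_0^2\le c/2$. The first term then covers the term in $H_t$ in \eqref{eq:F2}. For the second, use $C\delta\eta_s\le L\eta_s^2/128+32C^2\delta^2/L$ and $\delta^2t_0=o(1)$. Its size is thus at most $LQ_t/128+\Delta/8$ for large $T$. The size of the third is a constant, depending only on $n$, times $\delta^2\chi T/L$. The latter equals $4c_1^3\Delta$ in part (a) and $5c_1^{7/2}\Delta$ in part (b). Choose $c_1$ so that the third term has size at most $\Delta/8$. Then $F_t\ge-3\Delta/8$.

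The three cases cover all admissible hyperparameters. In each of them $\Prob(\mathcal G)\ge3/4-o(1)\ge1/2$, and Lemma~\ref{lem:realize} gives the required loss.
\end{proof}

\end{document}
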